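# A LINEAR EQUATION FOR THE GOLD-MINING PROBLEM AND ITS GENERALIZATIONS

Claude

*Autonomous unpublished manuscript*

**Summary:** The gold-mining equation of Bellman and Lehman is solved by replacing it with a linear equation. One identity then gives the solution and all the optimal choices, for any finite number of mines, each with a positive probability of breakdown. The same identity treats utility functions with an invariance property (Property T). It also treats the continuous process over infinite time, with two choices or, under nondegeneracy conditions, three.

## TABLE OF CONTENTS

1. Introduction
2. Mathematical Formulation
3. The Solution of (1.1)
4. A Generalization
5. The Form of $f$
6. A General Utility Function
7. A Continuous Version
8. The Two-choice Problem and the Case $D<0$
9. The Case $D>0$
10. General Remarks

## §1. Introduction.

Our subject is the functional equation

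$$f(x,y)=\operatorname{Max}\begin{bmatrix}A:&\sum_{k=1}^N p_k\,[\,c_kx+f((1-c_k)x,\,y)\,]\\[4pt] B:&\sum_{k=1}^N q_k\,[\,d_ky+f(x,\,(1-d_k)y)\,]\end{bmatrix},\tag{1.1}$$

under the conditions

$$\begin{aligned}&\text{(a)}\quad p_k,q_k\ge0,\qquad \alpha=1-\textstyle\sum p_k>0,\qquad \beta=1-\sum q_k>0,\\&\text{(b)}\quad 0\le c_k,d_k\le1,\\&\text{(c)}\quad x,y\ge0.\end{aligned}\tag{1.2}$$

It describes a single machine serving two mines, which hold $x$ and $y$ units of gold. Choice A sends the machine to the first mine. There it extracts the fraction $c_k$ with probability $p_k$, while with probability $\alpha$ it breaks down, extracts nothing, and ends the process. Choice B does the like in the second mine.

The main theorem of Bellman and Lehman [1, Theorem 3] says that the expected yield is greatest when one always works the mine with the larger ratio of expected immediate gain to probability of breakdown.

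We shall obtain this theorem from the *linear* equation

$$(I-A)(I-B)f=\operatorname{Max}\,[\beta a,\ \alpha b],\tag{1.3}$$

where $A,B$ are the transition operators of the two choices and $a,b$ their expected immediate gains. The right side is known, so two geometric series give $f$. Cancelling one factor on the left then displays the loss from either choice as a series of non-negative terms, and the theorem can be read off.

The whole proof is in §3, and uses only the notation of §2. The later sections apply the same device to $n$ mines and to Theorems 4–8 of [1], with the hypotheses stated there below.

The original argument [1], [2] finds regions near the axes where the best choice is known, and enlarges them by comparing the order AB with the order BA. The theorem has since become an instance of the Gittins index theory [3], for which short proofs were given by Whittle [4], Weber [5], and Tsitsiklis [6]. The work closest to ours is that of Whittle, of Scully and Terenin [7], and of Cowan, Katehakis and Ross [8]. We compare these with the present proof in §10.

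## §2. Mathematical Formulation.

A function will be called *locally bounded* if it is bounded on each rectangle $0\le x\le X$, $0\le y\le Y$. For such a function $h$, set

$$\begin{aligned}Ah(x,y)&=\textstyle\sum p_k\,h((1-c_k)x,\,y),& a&=(\textstyle\sum p_kc_k)\,x,\\ Bh(x,y)&=\textstyle\sum q_k\,h(x,\,(1-d_k)y),& b&=(\textstyle\sum q_kd_k)\,y.\end{aligned}\tag{2.1}$$

Equation (1.1) now reads

$$f=\operatorname{Max}\,[\,a+Af,\ b+Bf\,].\tag{2.2}$$

We need three facts, each evident from (2.1).

(a) $A$ and $B$ commute, since they act on different variables.

(b) On each rectangle, $A$ and $B$ have supremum norm at most $\rho=\operatorname{Max}(1-\alpha,1-\beta)<1$. Hence $(I-A)^{-1}=\sum_{m\ge0}A^m$ and $(I-B)^{-1}=\sum_{m\ge0}B^m$.

(c) $(I-B)a=\beta a$ and $(I-A)b=\alpha b$, since $a$ does not involve $y$ and $b$ does not involve $x$.

As in [1], a choice is *optimal* if it attains the maximum in (2.2). We write $F^+=\operatorname{Max}(F,0)$ and $F^-=\operatorname{Max}(-F,0)$.

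## §3. The Solution of (1.1).

**Theorem 1.** *Under the conditions (1.2), equation (1.1) has exactly one locally bounded solution, namely*

$$f=(I-A)^{-1}(I-B)^{-1}\operatorname{Max}\,[\beta a,\ \alpha b].\tag{3.1}$$

*If*

$$\frac{\sum p_kc_k}{1-\sum p_k}\,x>\frac{\sum q_kd_k}{1-\sum q_k}\,y,\tag{3.2}$$

*A is the only optimal choice. If the inequality is reversed, B is the only one. If the two sides are equal, both are optimal.*

**Proof:** Define $f$ by (3.1), and put $F=\beta a-\alpha b$, so that (3.2) means $F>0$. By (c), the maximum in (3.1) equals $(I-B)a+F^-$. Applying $I-A$ to (3.1) therefore gives

$$f-(a+Af)=F^-+BF^-+B^2F^-+\cdots.\tag{3.3}$$

By (a), the two inverses in (3.1) may be taken in the other order, which gives

$$f-(b+Bf)=F^++AF^++A^2F^++\cdots.\tag{3.4}$$

Every term in (3.3) is non-negative. If $F(x,y)<0$, the first term is positive. If $F(x,y)\ge0$, every term is zero, because $B$ only lowers $y$, and lowering $y$ keeps $F\ge0$.

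Thus $f\ge a+Af$, with equality exactly where $F\ge0$. Symmetrically, $f\ge b+Bf$, with equality exactly where $F\le0$. So $f$ solves (2.2), and the optimal choices are as stated.

If $g$ is another locally bounded solution, then $|f-g|\le\operatorname{Max}\,[A|f-g|,\ B|f-g|]$. On each rectangle this gives $\sup|f-g|\le\rho\sup|f-g|$, and so $g=f$. ∎

For completeness, here is the usual passage from the equation to the mining process. Call (3.3) and (3.4) the *losses* of A and B. Take any policy, which may be randomized and may depend on the past. Let $V_t$ be the gold mined in $t$ stages plus, if the machine is still intact, the value of $f$ at the point reached.

Each stage lowers the expectation of $V_t$ by the expected loss of the choice made. The machine survives $t$ stages with probability at most $\rho^t$. Letting $t\to\infty$, we get

$$f(x,y)-\text{expected yield}=\text{expected sum of the losses incurred}.\tag{3.5}$$

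Hence $f$ is the greatest expected yield. A policy attains it if and only if, with probability one, it obeys the rule of Theorem 1.

## §4. A Generalization.

With $n$ mines the equation is

$$f(x)=\operatorname*{Max}_i\ \sum_k p_{ik}\,[\,c_{ik}x_i+f(x_1,\dots,(1-c_{ik})x_i,\dots,x_n)\,],\tag{4.1}$$

where $x_i\ge0$, $p_{ik}\ge0$, $0\le c_{ik}\le1$, and $\alpha_i=1-\sum_kp_{ik}>0$. Let $A_i$ be the transition operator of the $i$th mine, and set

$$D_i=\frac{\sum_kp_{ik}c_{ik}}{\alpha_i}\,x_i,\qquad M=\operatorname*{Max}_iD_i,\qquad R_i=\alpha_i(I-A_i)^{-1}.\tag{4.2}$$

**Theorem 2.** *The only locally bounded solution of (4.1) is $f=R_1\cdots R_nM$. The $i$th choice is optimal at $x$ if and only if $D_i(x)=M(x)$.*

**Proof:** The $R_j$ commute, and $R_jD_i=D_i$ for $j\ne i$. Hence this $f$ satisfies

$$f-(\alpha_iD_i+A_if)=\alpha_i\Big(\prod_{j\ne i}R_j\Big)(M-D_i).\tag{4.3}$$

The right side is a non-negative combination of values of $M-D_i\ge0$. These are taken at points with the same $x_i$ and no larger $x_j$, and the point $x$ itself has a positive coefficient. If $D_i=M$ at $x$, then $D_i=M$ at all these points.

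So (4.3) is non-negative, and vanishes exactly when $D_i(x)=M(x)$, which happens for at least one $i$. Uniqueness follows as in §3. ∎

## §5. The Form of $f$.

Let $U_i$ be the fraction of its gold that the $i$th mine would retain at breakdown if it alone were worked. The term $\alpha_iA_i^m$ of $R_i$ accounts for $m$ successes followed by a breakdown. Thus $R_i$ replaces $x_i$ by $U_ix_i$ and takes the expectation. With the $U_i$ independent, Theorem 2 becomes

$$f(x)=E\,\operatorname*{Max}_i\,[\,U_iD_i(x)\,].\tag{5.1}$$

This formula is not new. It is the value formula of the index theory [4], [7], specialized to the present process.

## §6. A General Utility Function.

Suppose that a total yield $z$ has utility $u(z)$, where $u$ is bounded on bounded intervals. Keep the conditions (1.2). The state is now $(x,y,z)$, with $z\ge0$ the gold already mined. The equation is again (2.2), with

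$$\begin{aligned}Ah&=\textstyle\sum p_k\,h((1-c_k)x,\ y,\ z+c_kx),& a&=\alpha u(z),\\ Bh&=\textstyle\sum q_k\,h(x,\ (1-d_k)y,\ z+d_ky),& b&=\beta u(z).\end{aligned}\tag{6.1}$$

Put $F=(I-B)a-(I-A)b$, that is,

$$F=\beta\sum p_k[u(z+c_kx)-u(z)]-\alpha\sum q_k[u(z+d_ky)-u(z)].\tag{6.2}$$

Following [1], we introduce

**Property T.** *Each successful outcome of A maps the set $F\le0$ into itself, and each successful outcome of B maps the set $F\ge0$ into itself.*

**Theorem 3.** *Assume Property T. Among functions bounded on each triangle $x+y+z=\text{const}$, the only solution of (2.2), (6.1) is*

$$f=(I-A)^{-1}(I-B)^{-1}\operatorname{Max}\,[(I-B)a,\ (I-A)b].\tag{6.3}$$

*A is optimal exactly where $F\ge0$, and B exactly where $F\le0$.*

**Proof:** The operators commute, since two given outcomes lead to the same point in either order. They have norm at most $\rho$ on each triangle. The maximum in (6.3) equals both $(I-B)a+F^-$ and $(I-A)b+F^+$, so (3.3) and (3.4) hold.

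By Property T, the series (3.3) vanishes where $F\ge0$, and (3.4) vanishes where $F\le0$. The rest of §3 applies with triangles in place of rectangles. ∎

Theorem 4 of [1], with positive breakdown probabilities, is the case in which $u$ is increasing and each mine has two successful outcomes, one of which empties it. Property T is not imposed there on the emptying outcomes. It holds for them automatically, since $F\le0$ when $x=0$ and $F\ge0$ when $y=0$.

Theorem 5 of [1] is the case $u(z)=e^{\theta z}$, $\theta>0$. Here $e^{-\theta z}F$ is independent of $z$, nondecreasing in $x$, and nonincreasing in $y$, so Property T holds.

## §7. A Continuous Version.

From here on we use the notation of [1, §19], in which $q_1,q_2,q_3>0$ are rates of breakdown and $r_1,\dots,r_4>0$ are rates of extraction. A third choice, C, works both mines at once.

A policy is a triple of measurable functions $\phi_i(t)\ge0$ with sum 1, the weights of A, B, C. Starting from $x_0,y_0>0$ and $p(0)=1$, let

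$$x'=-(r_1\phi_1+r_3\phi_3)x,\qquad y'=-(r_2\phi_2+r_4\phi_3)y,\qquad p'=-p\textstyle\sum q_i\phi_i.\tag{7.1}$$

We are to maximize $J=\int_0^\infty p\sum\phi_ia_i\,dt$, where $a_1=r_1x$, $a_2=r_2y$, $a_3=r_3x+r_4y$. The two-choice problem is the case $\phi_3\equiv0$.

The roles of $I-A$ and $I-B$ pass to the commuting operators

$$L_1=q_1+r_1x\partial_x,\qquad L_2=q_2+r_2y\partial_y,\qquad L_3=q_3+r_3x\partial_x+r_4y\partial_y.\tag{7.2}$$

Along any path, for $h$ of class $C^1$,

$$\frac{d}{dt}(ph)=-p\sum\phi_iL_ih.\tag{7.3}$$

Call $f$ *admissible* if it is positive and $C^1$ for $x,y>0$, homogeneous of degree one, and at most a constant times $x+y$. Define its losses by $g_i=L_if-a_i$. Integration of (7.3) gives the analogue of (3.5),

$$f(x_0,y_0)-J=\int_0^\infty p\sum\phi_ig_i\,dt.\tag{7.4}$$

If all $g_i\ge0$ and some policy incurs no loss, the optimal policies are therefore exactly those which incur none.

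Direct calculation gives

$$\begin{aligned}C_1&:=L_1a_2-L_2a_1=q_1r_2y-q_2r_1x,\\ C_2&:=L_1a_3-L_3a_1=q_1r_4y-(q_3r_1-q_1r_3)x,\\ C_3&:=L_3a_2-L_2a_3=(q_3r_2-q_2r_4)y-q_2r_3x,\end{aligned}\tag{7.5}$$

and, with $D=q_1r_2r_3+q_2r_1r_4-q_3r_1r_2$,

$$\frac{r_3}{r_1}\,g_1+\frac{r_4}{r_2}\,g_2=g_3+\frac{D}{r_1r_2}\,f.\tag{7.6}$$

For continuous $h$ with $|h|\le\text{const}\cdot(x+y)$, set $L_i^{-1}h=\int_0^\infty e^{-q_it}h(x(t),y(t))\,dt$. The path starts at $(x,y)$ and uses the $i$th choice alone. These operators commute, by Fubini's theorem. Differentiation along the path gives $L_iL_i^{-1}h=h$, and (7.3) gives $L_i^{-1}L_ih=h$ for linear $h$.

**Lemma 1.** *Let $(i,j)$ be $(1,2)$ or $(2,3)$, and let $F=L_ja_i-L_ia_j$. Then $v=L_i^{-1}L_j^{-1}\operatorname{Max}\,[L_ja_i,\ L_ia_j]$ is admissible, and*

$$L_iv-a_i=L_j^{-1}F^-,\qquad L_jv-a_j=L_i^{-1}F^+.\tag{7.7}$$

**Proof:** The identities follow exactly as (3.3) and (3.4) did. They show that $v$ has continuous derivatives in two constant, independent directions of the $(\log x,\log y)$-plane, so $v$ is $C^1$. Positivity, homogeneity, and the bound are inherited from the maximum. ∎

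Below we write $s=y/x$, so that

$$s'/s=r_1\phi_1-r_2\phi_2+(r_3-r_4)\phi_3.\tag{7.8}$$

Recall that $s'=0$ almost everywhere on any set of times where $s$ is constant. Policies which agree almost everywhere are regarded as the same.

## §8. The Two-choice Problem and the Case $D<0$.

Let $f$ be the function of Lemma 1 for the pair $(1,2)$. Then $F=-C_1$, so that

$$g_1=L_2^{-1}C_1^+,\qquad g_2=L_1^{-1}C_1^-.\tag{8.1}$$

Choice B lowers $C_1$ and choice A raises it. Hence both losses are non-negative, $g_1$ vanishes exactly where $C_1\le0$, and $g_2$ vanishes exactly where $C_1\ge0$. If $D<0$, then (7.6) shows that $g_3>0$ everywhere.

From (7.4) and (7.8) we obtain Theorems 6 and 8 of [1]:

**Theorem 4.** *In the two-choice problem, and in the three-choice problem with $D<0$, there is a unique optimal policy. It uses A where $C_1<0$, B where $C_1>0$, and the mixture $\phi_1=r_2/(r_1+r_2)$, $\phi_2=r_1/(r_1+r_2)$ on $C_1=0$.*

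## §9. The Case $D>0$.

We make the assumptions under which Theorem 7 of [1] is proved:

$$D>0,\qquad r_3>r_4,\qquad q_3r_1>q_1r_3,\qquad q_3r_2>q_2r_4.\tag{9.1}$$

The lines $C_2=0$ and $C_3=0$ then have positive slopes $s_2$ and $s_3$, and each of $C_2,C_3$ is positive above its line. Choices A and C raise $s$, while B lowers it.

Let $v$ be the function of Lemma 1 for the pair $(2,3)$, and let $\gamma_i$ be its losses. Here $F=C_3$. As in §8, $\gamma_2$ and $\gamma_3$ are non-negative, $\gamma_2$ vanishes exactly for $s\ge s_3$, and $\gamma_3$ vanishes exactly for $s\le s_3$. By (7.6), $\gamma_1>0$ for $s\ge s_3$.

**Lemma 2.** *The function $\gamma_1/x$ of $s$ has a largest zero $s_*$, and $0<s_*<\operatorname{Min}(s_2,s_3)$.*

**Proof:** For $s\le s_3$, the equation $L_3v=a_3$ is a linear differential equation for $v/x$ as a function of $s$. It gives, for some constant $K$,

$$\frac vx=\frac{r_3}{q_3+r_3}+\frac{r_4\,s}{q_3+r_4}+Ks^{\kappa},\qquad\kappa=\frac{q_3+r_3}{r_3-r_4}>1.\tag{9.2}$$

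Hence $\gamma_1/x\to(q_1r_3-q_3r_1)/(q_3+r_3)<0$ as $s\to0$. So there is a largest zero $s_*$, it lies in $(0,s_3)$, and $\gamma_1>0$ above it.

For $s<s_3$ we have $L_3\gamma_1=L_1a_3-L_3a_1=C_2$. If $s_*\ge s_2$, then by (7.3) $p\gamma_1$ could not increase along a C-path from $s_*$ to $s_3$. But it starts at zero and ends positive. ∎

Now put $f=v$ for $s\ge s_*$, and

$$\frac fx=\frac{r_1}{q_1+r_1}+K's^{\,1+q_1/r_1}\qquad\text{for }s\le s_*,\tag{9.3}$$

with $K'$ chosen to make $f$ continuous. The piece (9.3) satisfies $L_1f=a_1$. So does $v$ at $s=s_*$, and hence the derivatives of the two pieces agree there. The right side of (9.3) is monotone in $s$ and positive at both ends of $[0,s_*]$. Thus $f$ is admissible.

For $s\ge s_*$, its losses are the $\gamma_i$. For $s<s_*$ we have $g_1=0$ and

$$L_1g_3=L_3a_1-L_1a_3=-C_2>0.\tag{9.4}$$

So $pg_3$ strictly decreases along an A-path until that path reaches $s_*$, where $g_3=0$. Therefore $g_3>0$ for $s<s_*$, and (7.6) gives $g_2>0$ there as well.

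All three losses are thus non-negative. Those of A, C, and B vanish exactly on $s\le s_*$, on $s_*\le s\le s_3$, and on $s\ge s_3$, respectively. A policy without loss spends no time on $s=s_*$, since A and C both raise $s$. By (7.4) and (7.8), we have Theorem 7 of [1]:

**Theorem 5.** *Under (9.1) there is a unique optimal policy. It uses A for $s<s_*$, C for $s_*\le s<s_3$, and B for $s>s_3$. On $s=s_3$ it uses the mixture*

$$\phi_2=\frac{r_3-r_4}{r_2+r_3-r_4},\qquad\phi_3=\frac{r_2}{r_2+r_3-r_4}.\tag{9.5}$$

## §10. General Remarks.

The function $F$ and Property T are due to Bellman and Lehman, who meet $F$ as the advantage of AB over BA. The quantities $C_i$ and $D$ are also theirs. Their proof of Theorem 1 first constructs $f$ by successive approximations, and then uses continuity, homogeneity, the values on the axes, and a repeated enlargement of regions. None of these steps occurs in §3.

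The shortest later arguments known to us take one of three routes.

(a) Exchange and inductive proofs, as in [3], [6], reorder operations or eliminate states one at a time. For the present process, which has infinitely many stages and states, they need a passage to the limit.

(b) The argument of Weber [5], and the halting-bandit argument of [8], replace the true rewards by artificial ones. They show that this does not lower the expected return of any policy and preserves that of the index policy. They then compare policies path by path, with the outcomes in each mine fixed beforehand.

(c) Whittle [4], and Scully and Terenin [7], solve an auxiliary stopping problem for each mine. From these solutions they assemble a formula like (5.1), and check it in the functional equation.

Our proof is nearest to (c), in that it writes down a solution and checks it. The difference is that (1.3) supplies the solution directly and reduces the check to cancelling a factor. There is no auxiliary problem, no comparison of policies, and no probabilistic construction. Existence, the optimality of the rule, the strict inferiority of other choices, and the case of ties all come from (3.3) and its mirror image.

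Maximum equations built from commuting operators also occur in optimal switching [9]. We do not know of an earlier use of the linear equation (1.3), or of its general form (6.3), to solve the present problem. Since that form does not require a separate index for each mine, it also reaches the problems of §§6–9.

We have not treated the finite-horizon problems of [1], its asymptotic estimates, its continuous problem with nonlinear utility, or its degenerate three-choice cases.
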